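# A One-Identity Proof of Sharp Minimax Correction under Laplacian Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Huang showed that, when the target has bounded Laplacian energy, a resolvent smoother is the unique correction of a weak teacher with the largest worst-case gain. Their conference proof evaluates the worst case for every correction and then maximizes a nonsmooth concave function. We prove the full theorem by expanding one square. The resulting identity shows that the resolvent is its own worst-case target, and this target defeats every other correction. The proof uses no differentiation, projection theorem, multiplier rule, or minimax theorem. It also gives the saddle-point and projection statements in the arXiv version of the theorem. Their stochastic-teacher result then follows by rescaling coordinates, and their Markov smoothing bound follows from a telescoping sum.

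## 1 Introduction

In weak-to-strong (W2S) generalization, a student learns from the predictions of a weaker teacher and may end up more accurate than that teacher [1]. He and Huang [4, 5] ask how much those predictions can be improved before training, given only that the target varies little along a semantic constraint. Their main theorem (Theorem 2 in both versions) gives the optimal correction and its exact worst-case gain. This paper gives a simpler proof of that theorem.

The idea is to recognize worst-case targets from a linear equation. Let $t$ be the teacher, $h$ a correction, and $\Lambda$ the Laplacian. If $g$ uses the whole validity budget and $t-h$ is a positive multiple of $\Lambda g$, then $g$ is a worst-case target for $h$. The resolvent $h^\star$ is defined by $t-h^\star=\theta^{-1}\Lambda h^\star$, with $\theta$ chosen to use the whole budget. It is therefore its own worst-case target. Against that target it has zero risk, so every other correction does strictly worse.

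The contribution is in the proofs, and the results belong to [4, 5]. Appendix A is a complete proof of the minimax theorem and relies on no cited result. Two shorter additions treat its companions: one reduces the stochastic-teacher problem to the deterministic one, and the other removes spectral measures from the Markov smoothing bound.

## 2 Related work

**Minimax weak-label correction.** The proof in [4, Appendix C] computes the support function of the validity class. It then proves strict concavity of the resulting objective, excludes its nondifferentiable point, solves the stationarity equation, and substitutes to find the value. The arXiv version [5] adds to the statement that $(h^\star,h^\star)$ is a saddle point and that $h^\star$ is the projection of $t$ onto the validity class. These observations are thus not new here. We also keep from [4] the monotonicity argument for $\theta$, the nullspace argument, and the formula for the worst-case target. What we remove is the optimization over corrections. Our comparison of proofs refers to [4]; we have seen the statement in [5] but not its appendix.

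**Improvement by projection.** Projecting a prediction onto a convex set that contains the truth improves it. This principle goes back to de Finetti's work on coherent forecasts; see Predd et al. [10]. Charikar, Pabbaraju, and Shiragur [2] use it to bound W2S gain from below. Kroer et al. [6, Proposition 2.4] record, as a standard result, that Bregman projection gives the largest guaranteed arbitrage profit. Mohri, Schneider, and Wu [7] prove maximin optimality of the projection among coherent models by taking the projection itself as the ground truth. Our upper bound uses the same choice of target. Our lower bound does not pass through a nearest-point problem.

**Quadratic constraints and least favorable signals.** Resolvent solutions, and scalar equations for their parameter, are classical in quadratically constrained least squares [3] and trust-region methods [8]. So is verifying a solution by completing a square. Proving minimaxity over an ellipsoid by exhibiting a least favorable signal is familiar from Pinsker's theorem [9]. The present proof applies the completed square directly to the gain, where one formula covers both the optimal correction and every other correction with finite worst-case gain.

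## 3 Setup and assumptions

Let $\mathcal H$ be a finite-dimensional real Hilbert space, $t\in\mathcal H$ the weak teacher, and $\Lambda\succeq0$ a self-adjoint operator. Write
$$Q(f)=\langle f,\Lambda f\rangle=\|\Lambda^{1/2}f\|^2\ge 0$$
for the Laplacian energy. The orthogonal projections onto $\ker\Lambda$ and its complement are $\Pi_0$ and $\Pi_+$. Fix an orthonormal basis $\{u_j\}$ of $\Pi_+\mathcal H$ with $\Lambda u_j=\lambda_ju_j$ and $\lambda_j>0$. With $f_j=\langle f,u_j\rangle$, we have $Q(f)=\sum_j\lambda_jf_j^2$.

**Assumption 1** (Validity budget)**.** *For a given $\beta\ge0$, the target lies in $\mathcal F_\beta=\{f\in\mathcal H:Q(f)\le\beta^2\}$.*

**Definition 1** (Gain and worst-case gain)**.** The gain of a correction $h$ against a target $f$ is
$$G(h,f)=\|t-f\|^2-\|h-f\|^2=\|t\|^2-\|h\|^2-2\langle t-h,f\rangle. \tag{1}$$
Its worst-case gain is $\Psi(h)=\inf_{f\in\mathcal F_\beta}G(h,f)$. A *worst-case target* for $h$ is an element of $\mathcal F_\beta$ that attains this infimum.

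## 4 Theory: from one identity to minimax correction

We state the main theorem, compare its proofs, and then turn to the two companion results. The appendices contain the proofs in the same order.

### 4.1 The deterministic correction problem

**Theorem 1** (Sharp minimax correction; Theorem 2 of [4, 5])**.** *Let $0<\beta<\|\Lambda^{1/2}t\|$.*

*(a) Exactly one $\theta>0$ satisfies*
$$\beta^2=\sum_j\lambda_jt_j^2\Big(\frac{\theta}{\lambda_j+\theta}\Big)^2. \tag{2}$$

*(b) The function $\Psi$ has exactly one maximizer on $\mathcal H$, namely*
$$h^\star=\theta(\Lambda+\theta I)^{-1}t=\Pi_0t+\theta(\Lambda+\theta I)^{-1}\Pi_+t, \tag{3}$$
*and its maximum is*
$$V=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\theta}\Big)^2t_j^2. \tag{4}$$
*In particular, no rule based on $(t,\Lambda,\beta)$ guarantees a gain above $V$.*

*(c) The pair $(h^\star,h^\star)$ is a saddle point of $G$ on $\mathcal H\times\mathcal F_\beta$. The vector $h^\star$ is the point of $\mathcal F_\beta$ nearest to $t$, and $\inf_{f\in\mathcal F_\beta}\sup_hG(h,f)=V$.*

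*(d) Every $h$ with $\Psi(h)>-\infty$ has a worst-case target.*

Appendix A proves the theorem. Its two optimality inequalities can be displayed together as
$$G(h^\star,f)-G(h,h^\star)=\|h-h^\star\|^2+\frac{\beta^2-Q(f)}{\theta}+\frac{Q(f-h^\star)}{\theta}.$$
For a valid target, all three terms on the right are nonnegative. The first is what the correction loses by leaving $h^\star$. The other two are what the adversary loses by leaving budget unused and by leaving $h^\star$.

Besides the proof in [4], there is a natural competitor: combine the projection principle [2, 6, 7] with constrained least squares [3, 8]. This is the shortest other route we know. Table 1 lists what each route needs when written out in full.

*Table 1: Steps in three proofs. All three also solve (2) by monotonicity and treat the nullspace in the same way.*

| Task | Proof in [4] | Projection route | Appendix A |
|---|---|---|---|
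| Find a worst-case target for each $h$ | Support function | Support function or compactness | Identity (10) |
| Solve an auxiliary optimization problem | Exclude the nonsmooth point, differentiate, solve | Find the nearest point, by multipliers or a completed square | Not needed |
| Show that $h^\star$ guarantees $V$ | Substitute into the objective | Derive the Pythagorean inequality from convexity | Identity (10) again |
| Rule out other corrections | Strict concavity | Take $f=h^\star$ | Take $f=h^\star$ |

One identity thus replaces three separate arguments of the projection route. The nearest-point property, on which that route is built, comes out as a consequence.

The same proof gives the boundary cases and the fixed-correction formula that accompany the theorem in [4].

**Corollary 1** (Boundary budgets and fixed corrections)**.** *If $\beta\ge\|\Lambda^{1/2}t\|$, the unique maximizer of $\Psi$ is $t$, with value $0$. If $\beta=0$, it is $\Pi_0t$, with value $\|\Pi_+t\|^2$. For every $\beta\ge0$, we have $\Psi(h)=-\infty$ unless $\Pi_0h=\Pi_0t$, in which case*
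$$\Psi(h)=\|t\|^2-\|h\|^2-2\beta\Big(\sum_j\frac{(t_j-h_j)^2}{\lambda_j}\Big)^{1/2}. \tag{5}$$

See Appendix B. Formula (5) is the objective maximized in [4]. It plays no part in our proof of Theorem 1.

### 4.2 Stochastic teachers by rescaling

Work on $\Pi_+\mathcal H$, and let the teacher return a random vector $Y$ with mean $t$ and arbitrary covariance $\Sigma$. Put
$$\nu_j=\langle u_j,\Sigma u_j\rangle,\qquad a_j=t_j^2+\nu_j,\qquad J=\{j:t_j\ne0\},\qquad \beta_c^2=\sum_{j\in J}\frac{\lambda_ja_j^2}{t_j^2}.$$
For a filter $S_su_j=s_ju_j$ with $s_j\in[0,1]$, define
$$\Gamma_\Sigma(s)=\inf_{f\in\mathcal F_\beta}\mathbb E\big[\|Y-f\|^2-\|S_sY-f\|^2\big].$$

**Proposition 1** (Stochastic teacher; Proposition 2 of [4])**.** *For every such filter,*
$$\Gamma_\Sigma(s)=\sum_j(1-s_j^2)a_j-2\beta\Big(\sum_j\frac{(1-s_j)^2t_j^2}{\lambda_j}\Big)^{1/2}. \tag{6}$$
*For $j\notin J$, a maximizer has $s_j=0$ if $\nu_j>0$, and $s_j$ is arbitrary if $\nu_j=0$. On $J$ the maximizer is unique. It is $s_j=0$ if $\beta=0$, and $s_j=1$ if $\beta\ge\beta_c$. If $0<\beta<\beta_c$, it is given by*
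$$s_j=\frac{t_j^2}{t_j^2+\eta\lambda_ja_j},\qquad \beta^2=\sum_{j\in J}\frac{\lambda_jt_j^2a_j^2}{(t_j^2+\eta\lambda_ja_j)^2}, \tag{7}$$
*where the second equation has exactly one solution $\eta>0$.*

In [4, Appendix D], this result requires a second concave maximization with its own boundary analysis. Appendix C shows that it is the deterministic problem for a teacher with coordinates $\sqrt{a_j}$ and a Laplacian with eigenvalues $\lambda_ja_j/t_j^2$. The threshold $\beta_c^2$ is the energy of that rescaled teacher.

### 4.3 Markov smoothing by telescoping

For the last result, $\mathcal H$ may be infinite-dimensional, for example $L^2(P)$. Let $T$ be self-adjoint with $0\preceq T\preceq I$, let $\Lambda=I-T$, and define $Q$, $\mathcal F_\beta$, and $G$ as before. For an integer $k\ge1$, the trajectory inconsistency and validity factor of [5, Eqs. (6)–(7)] are
$$C_k=\langle t,(I-T^{2k})t\rangle=\|t\|^2-\|T^kt\|^2,\qquad A_k=Q\Big(\sum_{r=0}^{k-1}T^rt\Big)^{1/2}.$$

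**Proposition 2** (Markov smoothing; Theorem 1 of [4, 5])**.** *For every target $f$,*
$$G(T^kt,f)=C_k-2\langle(I-T^k)t,f\rangle. \tag{8}$$
*This gain equals $C_k$ when $\Lambda f=0$. For $f\in\mathcal F_\beta$,*
$$G(T^kt,f)\ge C_k-2\beta A_k\ge C_k-2\beta\sqrt{kC_k}. \tag{9}$$

The proof, in Appendix D, follows [4] up to the last inequality, which is obtained there from the spectral theorem. Here it follows because each smoothing step lowers the squared norm by at least the current energy.

## 5 Conclusion

The resolvent correction is minimax because it is its own worst-case target, and one expanded square verifies this. The value, uniqueness, attainment, saddle point, and projection property all follow from that calculation. A stochastic teacher changes the coordinates of the problem but requires no further optimization.

## A Proof for Theorem 1

**The identity.** Suppose that $t-h=\eta\Lambda g$, where $\eta>0$ and $Q(g)=\beta^2$. For every $f\in\mathcal F_\beta$, equation (1) and the expansion of $Q(f-g)$ give
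$$G(h,f)-G(h,g)=2\eta\langle\Lambda g,g-f\rangle=\eta\big[\beta^2-Q(f)+Q(f-g)\big]\ge0. \tag{10}$$
Hence $g$ is a worst-case target for $h$.

**Part (a).** As $\theta$ runs over $(0,\infty)$, each ratio $\theta/(\lambda_j+\theta)$ increases continuously and strictly from $0$ to $1$. The right side of (2) therefore increases continuously and strictly from $0$ to $Q(t)>\beta^2$, and it equals $\beta^2$ exactly once.

**Parts (b) and (c).** By (3), we have $t-h^\star=\theta^{-1}\Lambda h^\star$ and $h_j^\star=\theta t_j/(\lambda_j+\theta)$. Thus (2) says that $Q(h^\star)=\beta^2$, and (4) says that $V=\|t-h^\star\|^2=G(h^\star,h^\star)$. Apply (10) with $h=g=h^\star$ and $\eta=1/\theta$. Together with the definition of $G$, this gives, for all $h\in\mathcal H$ and $f\in\mathcal F_\beta$,
$$G(h,h^\star)=V-\|h-h^\star\|^2\;\le\;V\;\le\;G(h^\star,f)=\|t-f\|^2-\|h^\star-f\|^2. \tag{11}$$
This is the saddle-point property. It shows that $\Psi(h^\star)=V$ and $\Psi(h)\le V-\|h-h^\star\|^2$, which proves (b). Its right half shows that $\|t-f\|^2>V$ for every $f\in\mathcal F_\beta$ other than $h^\star$. Since $\sup_hG(h,f)=\|t-f\|^2$, the rest of (c) follows.

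**Part (d).** Let $c=t-h$. If $\Pi_0c\ne0$, the targets $m\Pi_0c$ lie in $\mathcal F_\beta$ and send (1) to $-\infty$ as $m\to\infty$. If $c=0$, every target has gain $0$. In the remaining case, $c=\Lambda v$ with $v=\sum_j(c_j/\lambda_j)u_j$ and $Q(v)>0$. Then (10) applies with $\eta=\sqrt{Q(v)}/\beta$ and $g=v/\eta$. $\square$

## B Proof for Corollary 1

Set $h^\star=t$ if $\beta^2\ge Q(t)$. Set $h^\star=\Pi_0t$ if $\beta=0$, in which case $\mathcal F_0=\ker\Lambda$. In both cases $h^\star\in\mathcal F_\beta$, and $t-h^\star$ is orthogonal to $\mathcal F_\beta$. By (1), the function $G(h^\star,\cdot)$ is constant on $\mathcal F_\beta$. So (11) holds with $V=\|t-h^\star\|^2$, and it gives the unique maximizer and the value as before.

Now let $c=t-h$. The nullspace argument of Part (d) works for every $\beta\ge0$, so assume $\Pi_0c=0$. If $c=0$ or $\beta=0$, then $\langle c,f\rangle=0$ on $\mathcal F_\beta$, and (5) follows from (1). Otherwise, the worst-case target $g$ of Part (d), whose construction needs only $\beta>0$, satisfies
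$$\langle c,g\rangle=\beta\sqrt{Q(v)}=\beta\Big(\sum_j c_j^2/\lambda_j\Big)^{1/2}.$$
Substituting in (1) gives (5). $\square$

## C Proof for Proposition 1

Since $\mathbb EY_j=t_j$ and $\mathbb EY_j^2=a_j$, the expected gain against $f$ is
$$\sum_j\big[(1-s_j^2)a_j-2(1-s_j)t_jf_j\big]. \tag{12}$$
A coordinate $j\notin J$ contributes $(1-s_j^2)\nu_j$ whatever the target, which proves the claims about these coordinates. Setting $f_j=0$ on them preserves both validity and gain.

For $j\in J$, put
$$\tilde t_j=\sqrt{a_j},\qquad \tilde h_j=s_j\sqrt{a_j},\qquad \tilde f_j=\frac{t_jf_j}{\sqrt{a_j}},\qquad \tilde\lambda_j=\frac{\lambda_ja_j}{t_j^2}.$$
The map $f\mapsto\tilde f$ is a bijection of $\mathbb R^J$, and $\tilde\lambda_j\tilde f_j^2=\lambda_jf_j^2$. The $j$th term of (12) equals $(\tilde t_j-\tilde f_j)^2-(\tilde h_j-\tilde f_j)^2$. Therefore
$$\Gamma_\Sigma(s)=\tilde\Psi(\tilde h)+\sum_{j\notin J}(1-s_j^2)\nu_j,$$
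where $\tilde\Psi$ is the deterministic worst-case gain on $\mathbb R^J$ for the teacher $\tilde t$, the Laplacian $\operatorname{diag}(\tilde\lambda_j)$, and the budget $\beta$. Formula (5) now gives (6).

The rescaled teacher has energy $\sum_{j\in J}\tilde\lambda_j\tilde t_j^2=\beta_c^2$. By Theorem 1 and Corollary 1, $\tilde\Psi$ has a unique maximizer on $\mathbb R^J$. It corresponds to $s_j=0$ if $\beta=0$, to $s_j=1$ if $\beta\ge\beta_c$, and to $s_j=\theta/(\tilde\lambda_j+\theta)$ otherwise. These values lie in $[0,1]$, so they also solve the restricted problem. In the last case, setting $\eta=1/\theta$ turns this filter and equation (2) into (7). $\square$

## D Proof for Proposition 2

Equation (8) is (1) with $h=T^kt$. Let $v=\sum_{r<k}T^rt$, so that $(I-T^k)t=\Lambda v$. The term $\langle\Lambda v,f\rangle$ vanishes when $\Lambda f=0$. For $f\in\mathcal F_\beta$, Cauchy–Schwarz for the form $Q$ bounds it by $\beta\sqrt{Q(v)}=\beta A_k$.

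For the last inequality, expanding $\Lambda=I-T$ verifies that
$$I-T^2=\Lambda+T\Lambda T+\Lambda T\Lambda.$$
The last two terms are positive semidefinite, so $Q(x)\le\|x\|^2-\|Tx\|^2$ for every $x$. By convexity of $Q$ and telescoping,
$$A_k^2=Q(v)\le k\sum_{r<k}Q(T^rt)\le k\big(\|t\|^2-\|T^kt\|^2\big)=kC_k.\qquad\square$$
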